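\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,times}
\usepackage[round]{natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\df}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ell}{\mathscr{L}}
\newcommand{\ee}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions (A)}

\title{Chained Generalisation Bounds by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
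\maketitle

\begin{abstract}
Clerico, Shidani, Deligiannidis, and Doucet showed that if the gradient of a loss is regular with respect to a divergence, then the expected generalisation error obeys a chained bound in that divergence. We give a two-paragraph proof of their theorem, with the same hypotheses and the same constants. We move a hypothesis along a polygonal path towards the output of the algorithm, and differentiate its expected generalisation error. The assumption on the gradient bounds this derivative directly, so the proof needs no auxiliary lemma. Other choices of path give the unchained bound, a stochastic chaining bound, and a chained bound with smaller weights.
\end{abstract}

\section{Introduction}
A learning algorithm can overfit only to the extent that its output depends on the training sample. \citet{russo} and \citet{xu} made this quantitative by bounding the expected generalisation error in terms of the Mutual Information (MI) between sample and output. Other measures of dependence can play the same role, such as the Wasserstein distance \citep{lopez}.

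These bounds ignore the fact that nearby hypotheses have similar losses. The classical way to exploit this is chaining, which goes back to Kolmogorov and to \citet{dudley}. \citet{asadi} brought it to the information-theoretic setting, replacing the MI of the output by a weighted sum of the MIs of its discretisations. \citet{clerico} then showed that the MI has no special role here. By their main result (Theorem 4 therein), any divergence that controls the expectations of the loss's gradient yields a chained bound. Their proof first transfers the regularity from the gradient to the increments of the loss, and then applies a separate chaining theorem for functions with regular increments.

We know of no other proof of this general statement. The closest results concern subgaussian increments. \citet{zhou} replace the discretisations by a Markov chain. \citet{chu} chain in the space of measures, for instance through points on a Wasserstein geodesic, and control each link by a decorrelation lemma. \citet{liu} obtains rate-distortion bounds, up to universal constants, by applying Dudley's inequality to a lifted process. None of these treats an arbitrary divergence.

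\subsection{Our contributions}
We prove the theorem of \citet{clerico} by estimating the derivative of one real function. The observation is the following. \textit{Along the $k$-th segment of the polygon through the discretisations of the output, both position and velocity are determined by the $k$-th discretisation.} After conditioning on that discretisation, the derivative of the expected generalisation error is exactly the quantity that the regularity assumption bounds.

The whole proof is in Section~\ref{sec:main}, and uses only calculus, bounded convergence, and conditioning on finitely many events. Section~\ref{sec:ex}, which the proof does not need, shows what other paths give. Section~\ref{sec:comp} sets out which parts of the original argument disappear and which remain.

The ingredients are classical. Differentiating an expectation along an interpolation is familiar from Gaussian comparison \citep{slepian} and from the smart path method \citep{talagrand}. The independent copy of the sample is the ghost sample of \citet{vc}. The chain of discretisations is that of \citet{asadi} and \citet{clerico}, and the latter also integrate the gradient along segments.

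\section{Preliminaries}
We keep the setting of \citet{clerico}. The sample $S=(X_1,\dots,X_m)$ takes values in $\Sc=\X^m$, where $\X$ is a complete separable metric space. The $X_i$ share a law $\Pp_X$ but may be dependent. The output $W$ of the algorithm is a random element of a closed set $\W\subseteq\R^d$, jointly distributed with $S$. For a measurable loss $\ell:\W\times\X\to\R$, the empirical loss, the true loss, and the expected generalisation error are
$$\Ell_s(w)=\frac1m\sum_{i=1}^m\ell(w,x_i)\,,\qquad \Ell_\X(w)=\E[\Ell_S(w)]\,,\qquad \G=\E[\Ell_\X(W)-\Ell_S(W)]\,.$$

\subsection{Further notation and conventions}
We write $\Pp_S$ for the law of $S$, $\Pp_{S|Y}$ for its conditional law given $Y$, and $\Supp$ for the support of a measure. The norm is Euclidean, and $B(w,r)$ is a closed ball. Gradients are taken in $w$, relative to $\W$ at boundary points. Throughout, $\xi\geq0$ is a constant and $\df$ is a measurable map from pairs of probability measures on $\Sc$ to $[0,+\infty]$. We set $0\cdot\infty=0$.

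\section{The chained bound}\label{sec:main}
The definitions, the assumptions, and the statement below are those of \citet[Section 3]{clerico}.

\begin{definition}[$\df$-regularity]\label{def:reg}
A $\mu$-integrable map $f:\Sc\to\R^d$ has regularity $\Rr_\df(\xi)$ with respect to $\mu$ if
$$\big|\E_\mu[v\cdot f]-\E_\nu[v\cdot f]\big|\leq\xi\,\|v\|\,\df(\mu,\nu)$$
whenever $v\in\R^d$ and $\nu$ is a probability measure with $\Supp(\nu)\subseteq\Supp(\mu)$ and $v\cdot f\in L^1(\nu)$.
\end{definition}

\begin{assumptions}
$\W$ is a compact convex set with non-empty interior. For $\Pp_X$-almost every $x$, $\ell(\cdot,x)$ is $C^1$ on $\W$. Both $\ell$ and $\nabla\ell$ are bounded on $\W\times\X$.
\end{assumptions}

\begin{definition}[Refining nets]
Let $\ee_0,\ee_1,\dots$ be positive numbers decreasing to $0$. An $\{\ee_k\}$-refining sequence of nets is given by measurable maps $\pi_k:\W\to\W$ with finite ranges $\W_k$, such that $\W_0=\{w_0\}$, $\|\pi_k(w)-w\|\leq\ee_k$ for all $w\in\W$ and $k\geq0$, and $\pi_{k-1}\circ\pi_k=\pi_{k-1}$ for $k\geq1$.
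\end{definition}

Write $W_k=\pi_k(W)$. By definition,
\begin{equation}\label{eq:nets}
W_{k-1}=\pi_{k-1}(W_k)\,,\qquad\text{and hence}\qquad\|W_k-W_{k-1}\|\leq\ee_{k-1}\,.
\end{equation}

\begin{theorem}[\citealp{clerico}]\label{thm:main}
Suppose that (A) holds and that, for each $w\in\W$, the map $s\mapsto\nabla\Ell_s(w)$ has regularity $\Rr_\df(\xi)$ with respect to $\Pp_S$. Then every $\{\ee_k\}$-refining sequence of nets satisfies
$$|\G|\leq\xi\sum_{k=1}^\infty\ee_{k-1}\,\E[\df(\Pp_S,\Pp_{S|W_k})]\,.$$
\end{theorem}

\begin{proof}
Let $S'$ be a copy of $S$, independent of $(W,S)$, and put $F=\Ell_{S'}-\Ell_S$. Define
$$U_t=(k-t)\,W_{k-1}+(t-k+1)\,W_k\quad\text{for }t\in[k-1,k]\,,\qquad\qquad\phi(t)=\E[F(U_t)]\,.$$
The path $U_t$ stays in $\W$, starts at $w_0$, tends to $W$, and has speed at most $\ee_0$. By (A), almost surely $F$ is $C^1$, with $|F|$ and $\|\nabla F\|$ below a deterministic constant. So $t\mapsto F(U_t)$ and its difference quotients are uniformly bounded. Hence $\phi$ is Lipschitz, with $\phi(0)=\E[F(w_0)]=0$, and bounded convergence gives
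\begin{equation}\label{eq:phi}
\lim_{t\to\infty}\phi(t)=\E[F(W)]=\G\,,\qquad\qquad\phi'(t)=\E[\dot U_t\cdot\nabla F(U_t)]\quad\text{for non-integer }t\,.
\end{equation}

Fix $t\in(k-1,k)$ and condition on an event $\{W_k=u\}$ of positive probability. By \eqref{eq:nets}, $U_t$ and $\dot U_t=W_k-W_{k-1}$ become constants $w$ and $v$, with $\|v\|\leq\ee_{k-1}$. The law of $S'$ is still $\Pp_S$. The law of $S$ becomes $\nu=\Pp_{S|W_k=u}\leq\Pp_S/\Pp(W_k=u)$, so that $\Supp(\nu)\subseteq\Supp(\Pp_S)$. The regularity of the bounded map $s\mapsto\nabla\Ell_s(w)$ therefore reads
$$\big|\E[\dot U_t\cdot\nabla F(U_t)\mid W_k=u]\big|=\big|\E_{\Pp_S}[v\cdot\nabla\Ell_S(w)]-\E_\nu[v\cdot\nabla\Ell_S(w)]\big|\leq\xi\,\ee_{k-1}\,\df(\Pp_S,\nu)\,.$$
Averaging over $u$ gives $|\phi'(t)|\leq\xi\,\ee_{k-1}\,\E[\df(\Pp_S,\Pp_{S|W_k})]$. Since $|\G|\leq\int_0^\infty|\phi'(t)|\,\dd t$, the theorem follows.
\end{proof}

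\section{A few concrete examples: changing the path}\label{sec:ex}
The nets served only to build a path, and other paths work equally well. Consider a random continuous path $(U_t)_{t\geq0}$ in $\W$, jointly distributed with $(W,S)$. Call it \textit{admissible} if $U_0$ is independent of $S$, $U_t\to W$ almost surely, and the path is $C^1$ off the integers, with speed below a deterministic constant. The two results of this section are proved in Appendix~\ref{app}.

\begin{proposition}[Path bound]\label{prop:path}
Let the loss be as in Theorem~\ref{thm:main} and let $(U_t)$ be admissible. For each non-integer $t$, let $(U_t,\dot U_t)$ be a measurable function of a random variable $Y_t$. If $b$ is measurable and $\E[\|\dot U_t\|\,\df(\Pp_S,\Pp_{S|Y_t})]\leq b(t)$ for all such $t$, then
$$|\G|\leq\xi\int_0^\infty b(t)\,\dd t\,.$$
\end{proposition}

\paragraph{Example 1: a single segment.}
Take $U_t=w_0+\min\{t,1\}(W-w_0)$ and $Y_t=W$. We get $|\G|\leq\xi\,\ee_0\,\E[\df(\Pp_S,\Pp_{S|W})]$, the unchained counterpart of Theorem~\ref{thm:main} found in \citet[Section 6]{clerico}.

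\paragraph{Example 2: a stochastic chain.}
Let $Z_0,Z_1,\dots$ be random points of $\W$, with $Z_0$ independent of $S$ and $Z_k\to W$ almost surely. Suppose that $Z_{k-1}$ and $S$ are independent given $Z_k$. Take the polygon through the $Z_k$, and $Y_t=(Z_{k-1},Z_k)$ for $t\in(k-1,k)$. Then $\Pp_{S|Y_t}=\Pp_{S|Z_k}$, and so
$$|\G|\leq\xi\sum_{k=1}^\infty\E\big[\|Z_k-Z_{k-1}\|\,\df(\Pp_S,\Pp_{S|Z_k})\big]\,.$$
For $\df(\mu,\nu)=\sqrt{2\KL(\nu\|\mu)}$ and subgaussian increments, this bound is due to \citet[Theorem 1]{zhou}. Extending it to general $\df$ was suggested by \citet[Section 3.2]{clerico}.

\paragraph{Example 3: stopping early.}
On its $k$-th segment the path need not reach $W_k$. It can stop as soon as it is within $\ee_k$ of every point of the cell $\pi_k^{-1}(W_k)$. This lowers every weight in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:weights}
Under the hypotheses of Theorem~\ref{thm:main},
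$$|\G|\leq\xi\sum_{k=1}^\infty\sqrt{\ee_{k-1}^2-\ee_k^2}\;\E[\df(\Pp_S,\Pp_{S|W_k})]\,.$$
\end{corollary}

\section{Comparison of the two proofs}\label{sec:comp}
The original proof \citep[Appendix A.3]{clerico} rests on three auxiliary results. The table lists them, together with what takes their place in Section~\ref{sec:main}.

\begin{center}
\small
\begin{tabular}{p{0.52\linewidth}p{0.40\linewidth}}
\toprule
Original proof & Present proof\\
\midrule
A lemma showing that a regular gradient gives regular increments, for all pairs of hypotheses and all allowed measures $\nu$ (Appendix B.1). & No regularity of increments is established. The assumption is applied as stated, to $\phi'$.\\
\addlinespace
A chaining theorem for regular increments, proved through uniform continuity on a compact set, convergence of an expected supremum, and integrability under the conditional laws (Appendix B.1). & The inequality $|\G|\leq\int_0^\infty|\phi'|$. Only the limit along the path is needed, so no supremum or compactness argument appears.\\
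\addlinespace
A lemma on the supports of regular conditional probabilities (Appendix F). & The inequality $\Pp_{S|A}\leq\Pp_S/\Pp(A)$, for an event $A$ of positive probability.\\
\bottomrule
\end{tabular}
\end{center}

Bypassing the first lemma also avoids a technical point. Definition~\ref{def:reg} allows singular measures $\nu$, which may charge the null set where $\ell$ is not $C^1$. The regularity of the increments thus depends on how (A) is read on that set. For instance, let $m=1$, let $X$ be uniform on $[0,1]$, and take $\W=[-1,1]$ and $\ell(w,x)=\mathbf 1\{x=0,\,w>0\}$. If the gradient is assigned the value $0$ where it does not exist, it has regularity $\Rr_\df(0)$. Yet $\ell(1,\cdot)-\ell(-1,\cdot)$ does not, since its mean is $0$ under $\Pp_X$ and $1$ under $\delta_0$. The theorem is unaffected. Our proof of it never meets the issue, as it involves only measures with a bounded density with respect to $\Pp_S$.

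The two proofs share the multi-scale idea \eqref{eq:nets}, and each exchanges an expectation with an operation of calculus. Indeed, integrating $\phi'$ over $[k-1,k]$ returns the $k$-th term of the usual telescopic sum. The simplification lies in removing the intermediate theory of regular increments.

That theory has a use of its own: Appendix B.1 of \citet{clerico} gives a variant of the theorem without convexity or gradients. It assumes that $\Ell_S$ is almost surely continuous, that $\E[\sup_w|\Ell_S(w)|]<\infty$, and that each map $s\mapsto\Ell_s(w)-\Ell_s(w')$ has regularity $\Rr_\df(\xi\|w-w'\|)$. To recover it, interpolate the values instead of the points, setting $\phi(t)=\E[(k-t)F(W_{k-1})+(t-k+1)F(W_k)]$ on $[k-1,k]$. Then $\phi(0)=0$, and $\phi(t)\to\G$ by dominated convergence. Conditioning on $W_k$ bounds $\phi'(t)=\E[F(W_k)-F(W_{k-1})]$ as before. This is the standard chaining argument, and we claim no novelty for it.

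\section{Conclusion}
The chained bound of \citet{clerico} follows from differentiating the expected generalisation error along a path. This explains why the regularity is required of the gradient, and it identifies each term of the bound as a speed multiplied by a divergence. Under that assumption the chained, unchained, and stochastically chained bounds differ only in the choice of path. It would be interesting to know whether paths adapted to a specific algorithm give substantially better bounds than polygons built from nets.

\appendix
\section{Omitted proofs of Section~\ref{sec:ex}}\label{app}

\subsection{Proof of Proposition~\ref{prop:path}}
Take a copy $S'$ of $S$ independent of all the other variables, and let $F=\Ell_{S'}-\Ell_S$ and $\phi(t)=\E[F(U_t)]$. Since $(U_0,S)$ and $(U_0,S')$ have the same law, $\phi(0)=0$. As in Section~\ref{sec:main}, $\phi$ is Lipschitz and satisfies \eqref{eq:phi}.

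Fix a non-integer $t$. The mass that $\Pp_{S|Y_t}$ gives to the closed set $\Supp(\Pp_S)$ is at most $1$ and has mean $1$. So, almost surely, $\Supp(\Pp_{S|Y_t})\subseteq\Supp(\Pp_S)$. Given $Y_t$, the vectors $U_t$ and $\dot U_t$ are constant, while $S'$ and $S$ have laws $\Pp_S$ and $\Pp_{S|Y_t}$. By regularity, almost surely
$$\big|\E[\dot U_t\cdot\nabla F(U_t)\mid Y_t]\big|\leq\xi\,\|\dot U_t\|\,\df(\Pp_S,\Pp_{S|Y_t})\,.$$
Hence $|\phi'(t)|\leq\xi\,b(t)$, and integrating in $t$ gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:weights}}
The geometric step is in the spirit of the classical stability estimates for Chebyshev centres in Hilbert space (see, \textit{e.g.}, \citealp{centres}). We construct inductively maps $c_k:\W_k\to\W$ such that $\pi_k^{-1}(u)\subseteq B(c_k(u),\ee_k)$ for all $u\in\W_k$, starting from $c_0(w_0)=w_0$.

Given $k\geq1$ and $u\in\W_k$, let $C=\pi_k^{-1}(u)$ and $p=c_{k-1}(\pi_{k-1}(u))$. Then $C\subseteq B(u,\ee_k)$. Moreover $C\subseteq B(p,\ee_{k-1})$, because $\pi_{k-1}$ equals $\pi_{k-1}(u)$ on $C$. Let $c_k(u)=q$ be the first point on the segment from $p$ to $u$ for which $C\subseteq B(q,\ee_k)$. Such a point exists, as this condition is closed and holds at $u$. We claim that
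\begin{equation}\label{eq:step}
\|p-q\|^2\leq\ee_{k-1}^2-\ee_k^2\,.
\end{equation}
This is clear if $q=p$. Otherwise, by the choice of $q$, for each $\tau\in(0,1)$ there is $w\in C$ with
\begin{align*}
\ee_k^2<\|w-(1-\tau)q-\tau p\|^2&=(1-\tau)\|w-q\|^2+\tau\|w-p\|^2-\tau(1-\tau)\|p-q\|^2\\
&\leq(1-\tau)\,\ee_k^2+\tau\,\ee_{k-1}^2-\tau(1-\tau)\|p-q\|^2\,.
\end{align*}
Thus $(1-\tau)\|p-q\|^2<\ee_{k-1}^2-\ee_k^2$, and letting $\tau\to0$ proves \eqref{eq:step}.

The polygon through the points $c_k(W_k)$ is admissible, since it starts at $w_0$ and $\|c_k(W_k)-W\|\leq\ee_k$. For $t\in(k-1,k)$, its position and velocity are functions of $W_k$, and by \eqref{eq:step} its speed is at most $(\ee_{k-1}^2-\ee_k^2)^{1/2}$. The result follows from Proposition~\ref{prop:path} with $Y_t=W_k$.\qed

\end{document}
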